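# Minimax Sparse Principal Component Analysis for Heavy-Tailed and Corrupted Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of sparse principal component analysis for high dimensional vector autoregressive (VAR) time series when the noise has only $p>2$ moments and an adversary may replace a fraction of the observations. The rate is an eigengap factor times a sum of three terms, which account for temporal dependence, heavy tails and corruption. The spectral norm of the transition matrix enters the first term only, so dependence does not amplify the cost of heavy tails or outliers. Matching lower bounds hold in every parameter, including the confidence level, under a sample size condition that is necessary for consistency when the leading eigenvalues are comparable. The estimator needs no knowledge of the dynamics, the moments or the eigenvalues. The result sharpens the Gaussian bound of Wang, Han and Liu (2013a), shows that four moments suffice for it, and extends to principal subspaces.

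## 1 Introduction

Let $X_1,\dots,X_T\in\mathbb R^d$ be a stretch of a weakly stationary VAR process

$$X_t=AX_{t-1}+Z_t,\qquad \|A\|_2\le\rho<1. \tag{1.1}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\mathrm{Var}(X_t)$, with orthonormal eigenvectors $u_1,\dots,u_d$. The goal is to estimate $u_1$, or more generally $\mathcal U=\mathrm{span}(u_1,\dots,u_m)$, when $A$ is unknown and unstructured. We call $\tau=1/(1-\rho)$ the memory of the process.

When $d\gg T$, ordinary PCA can be inconsistent (Johnstone and Lu, 2009), and one assumes that $\mathcal U$ involves at most $s$ coordinates. For independent light-tailed data, the minimax rates are due to Vu and Lei (2012) and Cai, Ma and Wu (2013). For (1.1) with i.i.d. Gaussian noise, Wang, Han and Liu (2013a) analyzed the $s$-sparse direction $\widetilde u_1$ of largest sample variance. With the data scaled so that $\lambda_1=1$, their main theorem states that

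$$\sin\angle(u_1,\widetilde u_1)=O_P\left(\frac1{\lambda_1-\lambda_2}\sqrt{\frac{\tau s\log d}{T}}\right). \tag{1.2}$$

Later work on Gaussian series treats subspaces (Wang, Han and Liu, 2013b), polynomial time algorithms (Wang, Lu and Liu, 2014) and deviation bounds based on the spectral density (Basu and Michailidis, 2015).

Financial returns and imaging sequences, however, often have heavy tails and gross errors, and less is known in that case. Han and Liu (2013) use ranks under an elliptical copula model. Fujimori et al. (2021) allow sub-Weibull mixing processes, which have all moments, and obtain squared error of order $s^3\log d/T$. Wang and Tsay (2023) estimate autocovariances entrywise under $p\in(2,4]$ moments and strong mixing; see also Xu et al. (2026). Passing directly from entrywise bounds to sparse quadratic forms costs a factor $s$. Yang and Shin (2026) and Ruwanpathirana and Tyagi (2026) consider heavy tails and corruption, but estimate the dynamics.

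For independent samples, Chen, Gao and Ren (2018) settle Gaussian sparse PCA under Huber contamination. Lecué and Neirac (2023) obtain error of order $s\sqrt{\log(ed/s)/T}+\sqrt\varepsilon$ for a robust convex relaxation, where $\varepsilon$ is the fraction of outliers. Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) give optimal robust covariance estimators for $p\ge4$. We know of no result that gives the minimax rate of sparse PCA under dependence, heavy tails and corruption together.

This paper gives that rate. Let $\kappa$ measure the $p$-th moment of the noise, as in (2.1) below. For $p=4$ it is a bound on the kurtosis. Put

$$k=s\log\frac{ed}{s}+\log\frac1\delta,\qquad \gamma=\min\Big\{\frac12,\,1-\frac2p\Big\},$$

$$\eta=\sqrt{\frac{\tau k}{T}}+\Big(\frac{\kappa k}{T}\Big)^{\gamma}+(\kappa\varepsilon)^{1-2/p}. \tag{1.3}$$

Under the sample size condition (4.1), our estimator satisfies

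$$\sin\angle(\mathcal U,\widehat{\mathcal U})\le C\,\frac{\sqrt{\lambda_m\lambda_{m+1}}}{\lambda_m-\lambda_{m+1}}\;\eta$$

with probability at least $1-\delta$, and no estimator improves on this by more than a constant factor. With four moments,

$$\eta^2\asymp\frac{(\tau+\kappa)k}{T}+\kappa\varepsilon .$$

Treating the series as $T/\tau$ independent observations would give the product $\tau\kappa$ in place of the sum $\tau+\kappa$.

Section 2 fixes notation and assumptions, and Section 3 defines the estimator. Section 4 states and proves the bounds. Section 5 shows by examples that neither the unmodified estimator nor an analysis based only on mixing can reach (1.3).

## 2 Background

We write $\mathbb S^{d-1}$ for the unit sphere and $\mathbb B_0(s)$ for the vectors with at most $s$ nonzero entries. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the semidefinite order. For vectors, $x\circ y$ is the entrywise product, and $\|x\|_{(j)}$ is the sum of the $j$ largest absolute entries. The latter is a seminorm, equal to zero when $j=0$.

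For subspaces of equal dimension, $\angle(\mathcal U,\mathcal W)$ is the largest principal angle. Its sine equals $\|\Pi_{\mathcal U}-\Pi_{\mathcal W}\|_2$, where $\Pi$ denotes orthogonal projection, and is therefore a metric. Constants $C,c,C_1,c_1,\dots$ are positive and depend only on $p$. They are not optimized.

### 2.1 Vector Autoregressive Time Series

Let $(Z_t)_{t\in\mathbb Z}$ be adapted to a filtration $(\mathcal F_t)$. We assume that for some $p>2$, some $\kappa\ge1$, a fixed matrix $\Psi$ and every $a\in\mathbb R^d$,

$$\begin{gathered}\mathbb E[Z_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[Z_tZ_t^\top\mid\mathcal F_{t-1}]=\Psi,\\ \mathbb E\big[|a^\top Z_t|^p\mid\mathcal F_{t-1}\big]\le\kappa^{p/2-1}(a^\top\Psi a)^{p/2}.\end{gathered} \tag{2.1}$$

No density, symmetry or independence is required. Gaussian noise satisfies (2.1) with $\kappa_p=(\mathbb E|N(0,1)|^p)^{2/(p-2)}$, and $\kappa_4=3$. The weakly stationary solution of (1.1) and its covariance satisfy

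$$X_t=\sum_{j\ge0}B_jZ_{t-j},\qquad B_j=A^j,\qquad \Sigma=A\Sigma A^\top+\Psi. \tag{2.2}$$

We observe an *$\varepsilon$-corruption* of the series. This means any random vectors $Y_1,\dots,Y_T$ such that $Y_t\ne X_t$ for at most $\varepsilon T$ indices. The corrupted indices and values may depend on the whole trajectory and on further randomness.

## 3 Robust Sparse PCA for VAR Time Series

Let $1\le m\le s\le d$ and $m<d$. Let $\mathbb G$ be the compact set of $m$-dimensional subspaces that are supported on at most $s$ coordinates. The model $\mathcal M(s,m,\rho,p,\kappa)$ consists of the processes satisfying (1.1) and (2.1) with $\lambda_m>\lambda_{m+1}>0$ and $\mathcal U\in\mathbb G$.

Given $s$, $\varepsilon$ and $\delta$, set

$$N=2\lceil k\rceil+1,\qquad n=\lfloor T/N\rfloor,\qquad r=\lfloor4\varepsilon T/N\rfloor .$$

Divide time into blocks $I_b=\{(b-1)n+1,\dots,bn\}$, $b\in\mathbb Z$. For $y\in\mathbb R^n$ with ordered entries $y_{(1)}\le\dots\le y_{(n)}$, define the trimmed mean $\mathrm{tm}(y)=n^{-1}\sum_{i=r+1}^{n-r}y_{(i)}$. We compare two directions through

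$$D(v,w)=\operatorname*{median}_{1\le b\le N}\ \mathrm{tm}\Big(\big((v^\top Y_t)^2-(w^\top Y_t)^2\big)_{t\in I_b}\Big).$$

This estimates $v^\top\Sigma v-w^\top\Sigma w$, and $D(v,w)=-D(w,v)$.

A candidate subspace is scored by comparing each sparse direction with its nearest unit vector in the candidate:

$$R(\mathcal W)=\sup\Big\{D(v,w):\ v\in\mathbb S^{d-1}\cap\mathbb B_0(s),\ \ w\in\operatorname*{argmax}_{w'\in\mathcal W\cap\mathbb S^{d-1}}v^\top w'\Big\}. \tag{3.1}$$

The estimator $\widehat{\mathcal U}$ is any limit point of a minimizing sequence for $R$ on $\mathbb G$. The construction is semialgebraic, so a measurable choice exists. Our bounds hold for every choice.

For $m=1$ the estimator is simply

$$\widehat u_1\in\operatorname*{argmin}_{w\in\mathbb S^{d-1}\cap\mathbb B_0(s)}\ \max_{v\in\mathbb S^{d-1}\cap\mathbb B_0(s)}D(v,w).$$

With one block and no trimming, this is the estimator $\widetilde u_1$ in (1.2). Both involve a combinatorial search, and we make no claim of computational efficiency.

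Comparing candidates by a median of block means follows Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Lecué and Neirac (2023) applied that idea to sparse PCA. For trimming under corruption, see Lugosi and Mendelson (2021). Here trimming inside the blocks allows them to be longer than the memory even when every block contains outliers.

## 4 Theoretical Properties

We first state the upper and lower bounds and then prove them.

### 4.1 Main Results

**Theorem 4.1.** *Let $(X_t)\in\mathcal M(s,m,\rho,p,\kappa)$ and $\delta\in(0,1/4]$. There is a constant $C$ such that, if*

$$T\ge C\Big(\tau\log\frac{e\lambda_1}{\lambda_m}+\kappa\Big)k\qquad\text{and}\qquad\kappa\varepsilon\le\frac1C, \tag{4.1}$$

*then with probability at least $1-\delta$, simultaneously for all $\varepsilon$-corruptions,*

$$\sin\angle(\mathcal U,\widehat{\mathcal U})\le C\frac{\sqrt{\lambda_m\lambda_{m+1}}}{\lambda_m-\lambda_{m+1}}\left\{\sqrt{\frac{k}{T(1-\rho)}}+\Big(\frac{\kappa k}T\Big)^\gamma+(\kappa\varepsilon)^{1-2/p}\right\}.$$

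For the leading eigenvector, the logarithm in (4.1) equals one.

**Theorem 4.2.** *Let $2m\le s\le d$, $\kappa\ge2\kappa_p$, $\rho\in[0,1)$, $\varepsilon\in[0,1]$, $\delta\in(0,1/4]$, $T\ge1$ and $\alpha>\beta>0$. For every estimator $\check{\mathcal U}$ there are a process in $\mathcal M(s,m,\rho,p,\kappa)$ and an $\varepsilon$-corruption such that, with probability greater than $\delta$,*

$$\sin\angle(\mathcal U,\check{\mathcal U})\ge c\min\left\{1,\ \frac{\sqrt{\alpha\beta}}{\alpha-\beta}\min(1,\eta)\right\}.$$

*The process has i.i.d. noise, $\lambda_1=\dots=\lambda_m=\alpha$ and $\lambda_{m+1}=\beta$.*

**Remark 4.3.** For $s\ge 2m$ and $\kappa\ge2\kappa_p$, the bounds match whenever (4.1) holds. If $\lambda_1/\lambda_{m+1}$ is bounded and (4.1) fails, the lower bound is a positive constant. In that case the minimax rate is therefore determined for all $T$ and $\varepsilon$. We do not determine it when (4.1) fails and $\lambda_1/\lambda_{m+1}$ diverges.

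**Remark 4.4.** Take $m=1$, $\varepsilon=0$, $p=4$ and $\lambda_1=1$, with $\kappa$ and $\delta$ fixed. This includes the setting of (1.2). Theorem 4.1 gains a factor $\sqrt{\lambda_2}$, replaces $\log d$ by $\log(ed/s)$, and replaces Gaussianity by four moments. Condition (4.1) holds whenever the right side of (1.2) tends to zero. The rate is unchanged even if the kurtosis grows as fast as $\tau$. For subspaces, the theorem gives a Frobenius norm bound with a factor $\sqrt m$, where Wang, Han and Liu (2013b) have $m$.

The upper bound extends beyond contractive transition matrices.

**Corollary 4.5.** *Let $X_t=\sum_{j\ge0}B_jZ_{t-j}$ be any linear process with noise satisfying (2.1), $\lambda_m>\lambda_{m+1}>0$ and $\mathcal U\in\mathbb G$. Suppose that for some $\tau\ge1$,*

$$\sum_{i\ge j}B_i\Psi B_i^\top\preceq e^{1-j/\tau}\,\Sigma\qquad\text{for all }j\ge0.$$

*Then Theorem 4.1 holds with this $\tau$ in place of $1/(1-\rho)$, and without the logarithm in (4.1).*

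Every causal stable VAR or VARMA process, of any order, satisfies this hypothesis for some finite $\tau$.

### 4.2 Technical Proofs

Until the proof of Theorem 4.2, we work under the assumptions of Theorem 4.1. They imply

$$n\ge T/(10k),\qquad r\le8\varepsilon n<n/2 .$$

Put $\beta=\lambda_{m+1}$, $\Lambda=\lambda_1/\lambda_m$ and $\bar\tau=\tau\log(e\Lambda)$. Define

$$\Sigma_*=\sum_i\max(\lambda_i,\beta)\,u_iu_i^\top,\qquad\|a\|_*^2=a^\top\Sigma_*a .$$

Let $\mathcal H=\mathrm{span}\{u_i:\lambda_i>2\beta\}\subset\mathcal U$ and $\mathcal L=\mathcal H^\perp$. We write $a=a_{\mathcal H}+a_{\mathcal L}$ for the corresponding decomposition.

Given $a,a'\in\mathbb R^d$ and a block $b$, let $x=(a^\top X_t)_{t\in I_b}$ and $y=(a'^\top X_t)_{t\in I_b}$. The error of the block is

$$F_b(a,a')=\Big|\frac{x^\top y}n-a^\top\Sigma a'\Big|+\frac{\|x\circ y\|_{(2r)}}n. \tag{4.2}$$

It depends only on the uncorrupted series. It is symmetric and is a seminorm in each argument.

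The first lemma is deterministic and reduces the theorem to a bound on $F_b$.

**Lemma 4.6.** *Let $0\le\eta_1\le1/4$. Suppose that for every unit $u\in\mathcal U$ and every $v\in\mathbb S^{d-1}\cap\mathbb B_0(s)$, the vectors $a=u+v$ and $a'=u-v$ satisfy*

$$F_b(a,a')\le\eta_1\|a\|_*\|a'\|_*+\tfrac18\|a_{\mathcal H}\|_*\|a'_{\mathcal H}\|_* \tag{4.3}$$

*for at least $3N/4$ of the blocks $b=1,\dots,N$. Then, for every $\varepsilon$-corruption,*

$$\sin\angle(\mathcal U,\widehat{\mathcal U})\le6\eta_1\frac{\sqrt{\lambda_m\beta}}{\lambda_m-\beta}.$$

*Proof.* Suppose $f,f'\in\mathbb R^n$ differ in at most $r$ entries. Then $f_{(i-r)}\le f'_{(i)}\le f_{(i+r)}$ for $r<i\le n-r$. Summing over $i$ gives

$$\Big|\mathrm{tm}(f')-n^{-1}\sum_tf_t\Big|\le\|f\|_{(2r)}/n .$$

Since $r+1>4\varepsilon T/N$, fewer than $N/4$ blocks contain more than $r$ corrupted points. Also $(u^\top X_t)^2-(v^\top X_t)^2=(a^\top X_t)(a'^\top X_t)$. Hence, on more than half of the blocks, the trimmed mean differs from $a^\top\Sigma a'$ by at most the right side of (4.3). The median $D(u,v)$ obeys the same bound.

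Now let $u$ be a unit vector of $\mathcal U$ nearest to $v$. Write $v=u\cos\theta+z\sin\theta$, with $\theta\in[0,\pi/2]$ and a unit vector $z\perp\mathcal U$. Put $\alpha=u^\top\Sigma u\ge\lambda_m$. Then

$$a^\top\Sigma a'=(\alpha-z^\top\Sigma z)\sin^2\theta\ge(\alpha-\beta)\sin^2\theta .$$

The squared norms $\|a\|_*^2$ and $\|a'\|_*^2$ equal $(1\pm\cos\theta)^2\alpha+\beta\sin^2\theta$. Their product is $(\alpha-\beta)^2\sin^4\theta+4\alpha\beta\sin^2\theta$, so

$$\|a\|_*\|a'\|_*\le(\alpha-\beta)\sin^2\theta+2\sqrt{\alpha\beta}\sin\theta .$$

Since $\lambda_i\le2(\lambda_i-\beta)$ on $\mathcal H$ and $\lambda_i>\beta$ on $\mathcal U$,

$$\|a_{\mathcal H}\|_*\|a'_{\mathcal H}\|_*=\|u_{\mathcal H}\|_*^2\sin^2\theta\le2(\alpha-\beta)\sin^2\theta .$$

Combining these bounds,

$$D(u,v)\ge\frac{\alpha-\beta}2\sin^2\theta-2\eta_1\sqrt{\alpha\beta}\sin\theta\ge\frac{\alpha-\beta}4\sin^2\theta-\frac{4\eta_1^2\alpha\beta}{\alpha-\beta}.$$

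The last expression increases with $\alpha$. Therefore

$$D(u,v)\ge\frac{\lambda_m-\beta}{4}\sin^2\theta-\zeta,\qquad\zeta=\frac{4\eta_1^2\lambda_m\beta}{\lambda_m-\beta}. \tag{4.4}$$

By antisymmetry of $D$, this gives $R(\mathcal U)\le\zeta$.

For any $\mathcal W\in\mathbb G$, let $\theta=\angle(\mathcal U,\mathcal W)$. Take unit principal vectors $u\in\mathcal U$ and $w\in\mathcal W$ with $\Pi_{\mathcal W}u=w\cos\theta$ and $\Pi_{\mathcal U}w=u\cos\theta$. Both are $s$-sparse, and each is a nearest unit vector to the other within its own subspace. By (3.1) and (4.4),

$$R(\mathcal W)\ge D(u,w)\ge\frac{\lambda_m-\beta}4\sin^2\angle(\mathcal U,\mathcal W)-\zeta .$$

Passing to the limit along a minimizing sequence gives $\sin^2\angle(\mathcal U,\widehat{\mathcal U})\le8\zeta/(\lambda_m-\beta)$. The claim follows because $\sqrt{32}<6$. □

We use two published moment inequalities.

**Lemma 4.7.** *Let $(D_i)$ be a finite martingale difference sequence.*

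*(i) (Rio, 2009) For $p\ge2$, $\ \|\sum_iD_i\|_{L^p}^2\le(p-1)\sum_i\|D_i\|_{L^p}^2$.*

*(ii) (von Bahr and Esseen, 1965) For $1\le q\le2$, $\ \mathbb E|\sum_iD_i|^q\le2\sum_i\mathbb E|D_i|^q$.*

The next lemma is the only step of the upper bound that uses $B_j=A^j$. Define

$$\Sigma^{(j)}=\sum_{i\ge j}B_i\Psi B_i^\top,\qquad g(a)=\sum_{j\in\mathbb Z}\big|\mathrm{Cov}(a^\top X_j,a^\top X_0)\big| .$$

**Lemma 4.8.** *For all $j\ge0$, $\ \Sigma^{(j)}\preceq14\Lambda e^{-j/\tau}\Sigma_*$. Moreover $g(a)\le14\tau\|a\|_*^2$ for $a\in\mathcal L$, and $g(a)\le14\bar\tau\|a\|_*^2$ for $a\in\mathcal H$.*

*Proof.* Write $\|a\|_\Sigma^2=a^\top\Sigma a\le\|a\|_*^2$. By (2.2), $\|A^\top a\|_\Sigma\le\|a\|_\Sigma$ and $a^\top\Sigma^{(j)}a=\|(A^\top)^ja\|_\Sigma^2$. For $a\in\mathcal U$,

$$\|(A^\top)^ja\|_\Sigma\le\sqrt{\lambda_1}\,\rho^j\|a\|_2\le\sqrt\Lambda\,\rho^j\|a\|_\Sigma. \tag{4.5}$$

For $a\perp\mathcal U$, put $i=\lfloor j/2\rfloor$ and write $(A^\top)^ia=w+w'$ with $w\in\mathcal U$ and $w'\perp\mathcal U$. Then $\|w\|_\Sigma\le\|a\|_*$ and $\|w'\|_\Sigma\le\sqrt\beta\rho^i\|a\|_2=\rho^i\|a\|_*$. Applying (4.5) to $w$ gives

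$$\|(A^\top)^ja\|_\Sigma\le(\sqrt\Lambda\,\rho^{j-i}+\rho^i)\|a\|_*\le2\sqrt\Lambda\,\rho^i\|a\|_* .$$

For general $a$, decompose along $\mathcal U$ and $\mathcal U^\perp$ and apply the Cauchy–Schwarz inequality. This gives $\Sigma^{(j)}\preceq5\Lambda\rho^{2i}\Sigma_*$. The first claim follows from $\rho\le e^{-1/\tau}$ and $5e<14$.

The autocovariance at lag $j\ge0$ is $a^\top A^j\Sigma a$. For $a\in\mathcal L$, its absolute value is at most $2\beta\rho^j\|a\|_2^2\le2\rho^j\|a\|_*^2$. Thus $g(a)\le4\tau\|a\|_*^2$. For $a\in\mathcal H$, it is at most $\min(1,\Lambda\rho^j)\|a\|_*^2$ by (4.5), and

$$\sum_{j\ge0}\min(1,\Lambda\rho^j)\le\lceil\tau\log\Lambda\rceil+\tau\le2\bar\tau. \qquad\square$$

We now control $F_b$ for fixed directions. The split into diagonal and off-diagonal terms is classical in the asymptotics of sample covariances (Davis and Resnick, 1986; Brockwell and Davis, 1991, Chapter 7). The additional task is to bound the number of bad blocks with exponentially high probability, although one heavy-tailed shock can affect many blocks.

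**Lemma 4.9.** *Let $\|a\|_*\le1$, $\|a'\|_*\le1$ and $g(a')\le14\tau'$, where $\tau'\ge\tau$. Put*

$$\phi(\tau')=\sqrt{\tau'/n}+(\kappa/n)^\gamma+(\kappa\varepsilon)^{1-2/p}.$$

*There are constants $C_1,C_2$ such that, if $n\ge C_1\bar\tau$, then*

$$\mathbb P\Big(\#\{1\le b\le N:F_b(a,a')>C_2\phi(\tau')\}\ge N/48\Big)\le e^{-5N}.$$

*Proof.* Write $\phi=\phi(\tau')$, $\nu=n/\tau$ and $\mathcal G_b=\mathcal F_{bn}$. Since $\nu\ge C_1\log(e\Lambda)$, a large $C_1$ ensures

$$14\Lambda\nu\le e^{\nu/4}. \tag{4.6}$$

Fix $b$ and take $x,y$ as in (4.2). Using (2.2), write $x=\sum_{l\ge0}x^{(l)}$, where $x^{(l)}$ collects the noise terms with indices in $I_{b-l}$. Do the same for $y$. Put $\tilde x=x^{(0)}+x^{(1)}$ and $\tilde y=y^{(0)}+y^{(1)}$. Let $\tilde F_b$ be (4.2) with $\tilde x,\tilde y$ in place of $x,y$.

*Step 1: recent noise.* In this step all expectations and norms are conditional on $\mathcal G_{b-2}$. Factor $\Psi=\Gamma\Gamma^\top$ with $\Gamma$ of full column rank. Then $Z_i=\Gamma\xi_i$, where $(\xi_i)$ satisfies (2.1) with identity covariance. Write

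$$\tilde x=\sum_iP_i\xi_i,\qquad\tilde y=\sum_iQ_i\xi_i,\qquad i\in I_{b-1}\cup I_b .$$

The row of $P_i$ indexed by $t\in I_b$ is $a^\top B_{t-i}\Gamma$ if $t\ge i$, and zero otherwise. The same holds for $Q_i$ with $a'$. Let $P$ and $Q$ be the horizontal concatenations. Then

$$\|P_i\|_F\le1,\qquad\|Q_i\|_F\le1,\qquad\|P\|_F^2\le n,\qquad\|Q\|_2^2\le14\tau'. \tag{4.7}$$

The first three bounds follow from $\sum_jB_j\Psi B_j^\top=\Sigma\preceq\Sigma_*$. For the last, $QQ^\top$ is dominated by the unconditional covariance matrix of $y$, whose absolute row sums are at most $g(a')$.

The off-diagonal part of $\tilde x^\top\tilde y$ is

$$\sum_j\xi_j^\top\sum_{i<j}(P_j^\top Q_i+Q_j^\top P_i)\xi_i .$$

Martingale orthogonality, used first in $j$ and then in $i$, shows that its second moment equals

$$\sum_{i<j}\|P_j^\top Q_i+Q_j^\top P_i\|_F^2\le2\|P^\top Q\|_F^2\le28n\tau'. \tag{4.8}$$

This bound does not involve $\kappa$.

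The diagonal part is $\sum_iW_i$, where $W_i=(P_i\xi_i)^\top Q_i\xi_i$. Its terms satisfy $\mathbb E[W_i\mid\mathcal F_{i-1}]=\mathrm{tr}(P_i^\top Q_i)$. Put $q=\min(p,4)/2$, so that $\gamma=1-1/q$. For every fixed $w$,

$$\|(w^\top\xi_i)^2\|_{L^q}\le\kappa^\gamma\|w\|_2^2 .$$

For $p\le4$ this is (2.1). For $p>4$ it follows by Hölder interpolation between the second and $p$-th moments.

Now $|W_i|\le(\|P_i\xi_i\|_2^2+\|Q_i\xi_i\|_2^2)/2$. Minkowski's inequality over the rows and (4.7) give $\|W_i\|_{L^q}\le\kappa^\gamma$. By Lemma 4.7(ii),

$$\mathbb E\Big|\sum_i\big(W_i-\mathrm{tr}(P_i^\top Q_i)\big)\Big|\le2\kappa^\gamma(4n)^{1/q}\le8n(\kappa/n)^\gamma. \tag{4.9}$$

This bound does not involve $\tau$.

For the mean, we have

$$\sum_i\mathrm{tr}(P_i^\top Q_i)=\sum_{t\in I_b}a^\top\big(\Sigma-\Sigma^{(t-(b-2)n)}\big)a'.$$

By Lemma 4.8 and (4.6), this differs from $na^\top\Sigma a'$ by at most $14n\Lambda e^{-\nu}\le n\nu^{-1/2}$.

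For the trimming term, Lemma 4.7(i) bounds both $\|\tilde x_t\|_{L^p}^2$ and $\|\tilde y_t\|_{L^p}^2$ by $(p-1)\kappa^{1-2/p}$. Hölder's and Jensen's inequalities then give

$$\mathbb E\|\tilde x\circ\tilde y\|_{(2r)}\le(2r)^{1-2/p}\Big(\sum_t\mathbb E|\tilde x_t\tilde y_t|^{p/2}\Big)^{2/p}\le(p-1)\,n\,(16\kappa\varepsilon)^{1-2/p}.$$

Define the $\mathcal G_b$-measurable variable

$$V_b=\tilde F_b/\phi+(\|\tilde x\|_2+\|\tilde y\|_2)/\sqrt n .$$

The preceding bounds show that $\mathbb E[V_b\mid\mathcal G_{b-2}]\le C_3$.

*Step 2: remote noise.* For $l\ge2$, define

$$\mathcal E_{b,l}=\Big\{\big(\|x^{(l)}\|_2+\|y^{(l)}\|_2\big)/\sqrt n>2^{-l}\nu^{-1/2}\Big\}\in\mathcal G_{b-l}.$$

All lags in $x^{(l)}$ exceed $(l-1)n$. Lemma 4.8 gives

$$\mathbb E\big[\|x^{(l)}\|_2^2\mid\mathcal G_{b-l-1}\big]\le14n\Lambda e^{-(l-1)\nu},$$

and likewise for $y^{(l)}$. By Markov's inequality and (4.6),

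$$\mathbb P(\mathcal E_{b,l}\mid\mathcal G_{b-l-1})\le2^{l+1}\sqrt{14\Lambda\nu}\;e^{-(l-1)\nu/2}\le(4e^{-\nu/8})^l. \tag{4.10}$$

Suppose that none of the events $\mathcal E_{b,l}$, $l\ge2$, occurs. Then

$$(\|x-\tilde x\|_2+\|y-\tilde y\|_2)/\sqrt n\le\tfrac12\nu^{-1/2}\le\min(1,\phi/2).$$

The Cauchy–Schwarz inequality gives $\|x\circ y-\tilde x\circ\tilde y\|_1/n\le(V_b+1)\phi/2$. Hence

$$F_b(a,a')\le\tilde F_b+2\|x\circ y-\tilde x\circ\tilde y\|_1/n\le(2V_b+1)\phi. \tag{4.11}$$

*Step 3: counting.* Set $\omega=1152$, $\pi_0=e^{-\omega}/2$ and $C_2=2C_3/\pi_0+1$. Enlarge $C_1$ so that $4e^{-\nu/8}\le\pi_0$. By (4.11), the number of blocks with $F_b(a,a')>C_2\phi$ is at most $N_0+N_1+N_2$. Here $N_0$ and $N_1$ count the even and odd $b\in\{1,\dots,N\}$ with $V_b>C_3/\pi_0$, and

$$N_2=\sum_{b=1}^N\sum_{l\ge2}\mathbf 1(\mathcal E_{b,l}).$$

By Step 1, $\mathbb P(V_b>C_3/\pi_0\mid\mathcal G_{b-2})\le\pi_0$. Successive conditioning gives $\mathbb Ee^{\omega N_i}\le(1+\pi_0e^\omega)^N\le e^N$ for $i=0,1$.

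For $N_2$, group the events by the block in which the noise occurs:

$$N_2=\sum_{j\le N-2}L_j,\qquad L_j=\sum_{l\in K_j}\mathbf 1(\mathcal E_{j+l,l}),\qquad K_j=\{l\ge2:1\le j+l\le N\}.$$

The variable $L_j$ is $\mathcal G_j$-measurable. When nonzero, it is at most the largest $l$ whose event occurs. By (4.10),

$$\mathbb E[e^{\omega L_j}\mid\mathcal G_{j-1}]\le1+\sum_{l\in K_j}e^{\omega l}\pi_0^l\le\exp\Big(\sum_{l\in K_j}2^{-l}\Big).$$

Each $l\ge2$ belongs to exactly $N$ of the sets $K_j$. Successive conditioning and monotone convergence give $\mathbb Ee^{\omega N_2}\le e^N$. Finally,

$$\mathbb P(N_0+N_1+N_2\ge N/48)\le3e^{N-\omega N/144}=3e^{-7N}\le e^{-5N}. \qquad\square$$

For independent blocks, uniformity over directions can be obtained from VC theory (Depersin, 2020). Our blocks are dependent, so we use a volume argument that needs no independence. Averaging over perturbed directions is in the spirit of PAC-Bayesian proofs (Catoni and Giulini, 2017).

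**Lemma 4.10.** *Let $\mathcal V,\mathcal V'$ be fixed subspaces whose dimensions sum to $\ell$, and let $t>0$. Suppose that for all $a\in\mathcal V$ and $a'\in\mathcal V'$ with $\|a\|_*,\|a'\|_*\le1$,*

$$\mathbb P\big(\#\{b:F_b(a,a')>t\}\ge N/48\big)\le e^{-5N}.$$

*Then, with probability at least $1-2^{\ell+2}e^{-5N}$, every $(a,a')\in\mathcal V\times\mathcal V'$ satisfies*

$$\#\{b:F_b(a,a')>4t\|a\|_*\|a'\|_*\}<N/12 .$$

*Proof.* The claim is trivial if either subspace is zero. Otherwise, let $\mathbb K\subset\mathcal V\times\mathcal V'$ be the product of the two unit balls of $\|\cdot\|_*$. Define

$$\Omega=\big\{(w,w')\in2\mathbb K:\ \#\{b:F_b(w,w')>4t\}\ge N/48\big\}.$$

Homogeneity and Fubini's theorem give $\mathbb E\,\mathrm{vol}(\Omega)\le2^\ell e^{-5N}\mathrm{vol}(\mathbb K)$.

Suppose the conclusion fails at $(a,a')$. By homogeneity we may take $\|a\|_*=\|a'\|_*=1$. For every $(w,w')\in\mathbb K$, convexity in each argument gives

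$$F_b(a,a')\le\max_{\sigma,\sigma'\in\{-1,1\}}F_b(a+\sigma w,\,a'+\sigma'w').$$

The left side exceeds $4t$ for at least $N/12$ blocks. So at least one of the four points $(a+\sigma w,a'+\sigma'w')$ lies in $\Omega$. Each of the four maps preserves volume, and hence $\mathrm{vol}(\Omega)\ge\mathrm{vol}(\mathbb K)/4$. Markov's inequality bounds the probability of this event by $2^{\ell+2}e^{-5N}$. □

We can now prove the upper bound.

*Proof of Theorem 4.1.* Let $J_0$ be the support of $\mathcal U$. For each set $J$ of $s$ coordinates, let $\mathcal V_J$ be the space of vectors supported on $J\cup J_0$. Using Lemma 4.8, apply Lemmas 4.9 and 4.10 to the following pairs:

- each pair $(\mathcal V_J,\ \mathcal V_J\cap\mathcal L)$, with $\tau'=\tau$;
- the pair $(\mathcal H,\mathcal H)$, with $\tau'=\bar\tau$.

In each case $\ell\le4s$. Since $\binom ds\le e^k$, $s\le k$ and $N\ge2k+1$, the total failure probability is at most

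$$8e^k16^se^{-5N}\le e^{-k}\le\delta .$$

Work on the complementary event, and take $a,a'$ as in Lemma 4.6. Both lie in some $\mathcal V_J$. So do their components in $\mathcal H$ and $\mathcal L$, because $\mathcal H\subset\mathcal V_J$. By symmetry and subadditivity,

$$F_b(a,a')\le F_b(a,a'_{\mathcal L})+F_b(a'_{\mathcal H},a_{\mathcal L})+F_b(a_{\mathcal H},a'_{\mathcal H}).$$

Each term obeys the bound of Lemma 4.10 outside fewer than $N/12$ blocks. Thus, on at least $3N/4$ blocks,

$$F_b(a,a')\le8C_2\phi(\tau)\|a\|_*\|a'\|_*+4C_2\phi(\bar\tau)\|a_{\mathcal H}\|_*\|a'_{\mathcal H}\|_* .$$

For large $C$, condition (4.1) gives $n\ge C_1\bar\tau$ and $4C_2\phi(\bar\tau)\le1/8$. Hence (4.3) holds with $\eta_1=8C_2\phi(\tau)\le1/4$. Since $\phi(\tau)\le\sqrt{10}\,\eta$, Lemma 4.6 completes the proof. □

*Proof of Corollary 4.5.* By the Cauchy–Schwarz inequality, for $j\ge0$,

$$|\mathrm{Cov}(a^\top X_j,a^\top X_0)|\le(a^\top\Sigma^{(j)}a)^{1/2}(a^\top\Sigma a)^{1/2}\le e^{1/2-j/(2\tau)}\|a\|_*^2 .$$

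Therefore $g(a)\le\sqrt e(1+4\tau)\|a\|_*^2\le14\tau\|a\|_*^2$ for all $a$. The conclusions of Lemma 4.8 hold with $\Lambda$ replaced by one. The other steps use $\Lambda$ and the coefficients $B_j$ only through those conclusions and the identity $\Sigma=\sum_jB_j\Psi B_j^\top$. □

The lower bound realizes one family of covariance matrices in three ways, one for each term of $\eta$. The packing step follows the pattern of Vu and Lei (2012). Hiding the signal in a rare component is a standard device in robust estimation (Devroye et al., 2016).

*Proof of Theorem 4.2.*

*Step 1: the covariance matrices.* Let $e_1,\dots,e_d$ be the standard basis. Given $h\in(0,1/6]$, choose $\theta\in(0,\pi/4]$ with

$$\sin\theta=\min\Big\{2^{-1/2},\ \frac{h\sqrt{\alpha\beta}}{\alpha-\beta}\Big\}.$$

For a unit vector $v$ supported on at most $s-m$ of the last $d-m$ coordinates, put

$$\mathcal U_v=\mathrm{span}(e_1,\dots,e_{m-1},\ e_m\cos\theta+v\sin\theta).$$

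Let $\mathcal U_0=\mathrm{span}(e_1,\dots,e_m)$, and in all cases put $\Sigma_v=\beta I+(\alpha-\beta)\Pi_{\mathcal U_v}$.

Then $\Sigma_v=\Sigma_0^{1/2}(I+E_v)\Sigma_0^{1/2}$, with $E_0=0$. For $v\neq0$, the matrix $E_v$ vanishes on the orthogonal complement of $\mathrm{span}(e_m,v)$. In the basis $(e_m,v)$ it equals

$$E=(\alpha-\beta)\begin{pmatrix}-\sin^2\theta/\alpha&\sin\theta\cos\theta/\sqrt{\alpha\beta}\\ \sin\theta\cos\theta/\sqrt{\alpha\beta}&\sin^2\theta/\beta\end{pmatrix}.$$

We have $|E_{11}|\le h$, $|E_{12}|\le h$ and $E_{22}\le|E_{11}|+h^2$. Hence $\|E_v\|_F\le3h$.

Also $\sin\angle(\mathcal U_0,\mathcal U_v)=\sin\theta$. If $v^\top v'\le3/4$, the cosine of $\angle(\mathcal U_v,\mathcal U_{v'})$ is at most $1-\sin^2\theta/4$, so its sine is at least $(\sin\theta)/2$.

Call $h$ *hard* if every estimator has error at least $(\sin\theta)/4$ with probability greater than $\delta$, for some admissible process and corruption. It suffices to show that, for each nonzero term $\eta'$ of (1.3), some $h\ge c\min(1,\eta')$ is hard.

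*Step 2: a testing criterion.* Lemma 4.10 of Massart (2007) states the following. For $1\le l\le d'/4$, there is a family of vectors in $\{0,1\}^{d'}$, each with $l$ ones, with pairwise Hamming distances at least $l/2$ and log-cardinality at least $0.233\,l\log(d'/l)$.

Let $d'=d-m\ge d/2$. If $d'\ge4$, apply this with $l=\min(s-m,\lfloor d'/4\rfloor)\ge s/16$ and normalize the vectors. If $d'<4$, then $d\le6$ and we take a single vector. In both cases we obtain a set $\mathbb V$ of admissible unit vectors, with pairwise inner products at most $3/4$, such that

$$\log(|\mathbb V|/\delta)\ge4c_0k .$$

Suppose that for $v\in\mathbb V\cup\{0\}$, the laws $\mathbb P_v$ of $(X_1,\dots,X_T)$ come from the model and have marginal covariance $\Sigma_v$. We claim that $h$ is hard if

$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)<c_0k\qquad\text{for all }v\in\mathbb V. \tag{4.12}$$

If $h$ is not hard, then for some estimator the disjoint events $\mathcal A_v=\{\sin\angle(\mathcal U_v,\check{\mathcal U})<(\sin\theta)/4\}$ all satisfy $\mathbb P_v(\mathcal A_v)\ge1-\delta$. Some $v\in\mathbb V$ then has $\mathbb P_0(\mathcal A_v)\le\delta/|\mathbb V|$. The data processing inequality gives

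$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)\ge\tfrac34\log(|\mathbb V|/\delta)-\log2\ge\tfrac14\log(|\mathbb V|/\delta)\ge c_0k,$$

which contradicts (4.12).

Below we use $\mathrm{KL}(N(0,I+\Delta)\,\|\,N(0,I))\le\|\Delta\|_F^2/2$, valid for symmetric $\Delta$ with $\|\Delta\|_2\le1/2$.

*Step 3: heavy tails.* Given $q\in(0,1/\kappa]$, put $\mu=c_1(\kappa q)^{1-2/p}$ with $c_1\le1/2$, and let $h\le\mu/6$. Take $A=0$ and $X_t=\Sigma_0^{1/2}W_t$, where $W_t=G_t+\chi_tG_t'$ and

$$G_t\sim N\big(0,(1-\mu)I\big),\qquad\chi_t\sim\mathrm{Bernoulli}(q),\qquad G'_t\sim N\big(0,(\mu I+E_v)/q\big)$$

are all independent. The covariance of $X_t$ is $\Sigma_v$.

To check (2.1), put $K=\kappa^{1/2-1/p}$ and $K_p=\|N(0,1)\|_{L^p}$. The assumption $\kappa\ge2\kappa_p$ means $K_p\le2^{1/p-1/2}K$. For a unit vector $a$, we have $\|a^\top W_t\|_{L^2}^2\ge1-c_1$ and

$$\|a^\top W_t\|_{L^p}\le K_p\big(1+q^{1/p}\sqrt{2\mu/q}\big)\le K\big(2^{1/p-1/2}+K_p\sqrt{2c_1}\big).$$

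For small $c_1$, the ratio of the $L^p$ norm to the $L^2$ norm is at most $K$, as required.

Revealing $\chi_t$ can only increase the divergence. Given $\chi_t=0$ the laws agree. Given $\chi_t=1$, the covariance of $W_t$ is $\sigma^2I+E_v/q$ with $\sigma^2\ge\mu/q$. Thus

$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)\le5Tqh^2/\mu^2 .$$

Let $x=\min(1,\kappa k/T)$. For $p\le4$, choose $q=x/\kappa$ and $h=c_2\mu$. For $p>4$, choose $q=1/\kappa$ and $h=c_2\mu\sqrt x$. In both cases $h=c_1c_2x^\gamma$ and the divergence is at most $5c_2^2k$. For small $c_2$, (4.12) shows that $h$ is hard.

*Step 4: corruption.* Let $\varepsilon>0$. Use the construction of Step 3 with $q=\min(\varepsilon/4,1/\kappa)$ and

$$h=\mu/6\ge c\min\{1,(\kappa\varepsilon)^{1-2/p}\}.$$

Couple the processes for $v$ and $-v$ through the same $G_t$ and $\chi_t$. By Markov's inequality, $\sum_{t=1}^T\chi_t\le\varepsilon T$ with probability at least $3/4$. On that event the adversary reports $Y_t=\Sigma_0^{1/2}G_t$ for all $t$. Otherwise it changes nothing.

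The two observed samples then coincide with probability at least $3/4$. Under one of the two laws, the error is at least $(\sin\theta)/4$ with probability at least $3/8>\delta$. So $h$ is hard.

*Step 5: memory.* If $\rho<3/4$, then $\min(1,\sqrt{\tau k/T})\le2x^\gamma$ and Step 3 suffices. Otherwise put $\varphi=2\rho-1\ge1/2$. Then $\rho-\varphi=1/\tau$ and $1-\varphi^2\le4/\tau$.

For symmetric $\Delta$ with $\|\Delta\|_F\le1/2$, let $L(\Delta)$ be the lower triangular Cholesky factor of $I_2+\Delta$. On this compact convex set, $L$ is Lipschitz and $L(\Delta)^{-1}$ is bounded. For $h\le1/24$, define

$$M_v=\varphi\,L(E/\varphi^2)\,L(E)^{-1}$$

in the basis $(e_m,v)$, and $M_v=\varphi I$ on the orthogonal complement. Put $M_0=\varphi I$. Then

$$M_v(I+E_v)M_v^\top+(1-\varphi^2)I=I+E_v,\qquad\|M_v-\varphi I\|_F\le Ch(1-\varphi^2).$$

Consider the Gaussian VAR process with $A_v=\Sigma_0^{1/2}M_v\Sigma_0^{-1/2}$ and $\Psi=(1-\varphi^2)\Sigma_0$. Since $M_v$ is lower triangular on $\mathrm{span}(e_m,v)$, the conjugation only multiplies its off-diagonal entry by $\sqrt{\beta/\alpha}<1$. Hence

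$$\|A_v\|_2\le\varphi+4Ch/\tau\le\rho$$

for small $h$. The process lies in the model, and its stationary covariance is $\Sigma_v$.

The chain rule for the divergence gives

$$\begin{aligned}\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)&\le\frac{\|E_v\|_F^2}2+\frac{T\,\mathrm{tr}\{(M_v-\varphi I)(I+E_v)(M_v-\varphi I)^\top\}}{2(1-\varphi^2)}\\&\le Ch^2\Big(1+\frac T\tau\Big).\end{aligned}$$

Since $k\ge1$, condition (4.12) holds for $h=c_3\min(1,\sqrt{\tau k/T})$ with small $c_3$. This covers the third and last term of $\eta$. □

## 5 Examples

Two analytic examples show why the estimator and the method of proof had to change.

### 5.1 The Unmodified Estimator

Let $S=T^{-1}\sum_tX_tX_t^\top$, and let $\widetilde u_1$ maximize $v^\top Sv$ over $\mathbb S^{d-1}\cap\mathbb B_0(s)$.

**Proposition 5.1.** *Let $d\ge1+2^pT^{p/2-1}$. There is a process in $\mathcal M(s,1,0,p,\kappa)$, with $\lambda_1=2$, $\lambda_2=1$ and $\kappa$ depending only on $p$, such that $\sin^2\angle(u_1,\widetilde u_1)\ge1/2$ with probability at least $1-1/e$.*

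*Proof.* Let all entries $X_{tj}$ be independent and symmetric, with $X_{t1}^2=2$. For $j\ge2$, let $X_{tj}^2=4T$ with probability $q=(4T)^{-p/2}$, and $X_{tj}^2=(1-4Tq)/(1-q)$ otherwise. These entries have variance one and $p$-th absolute moment at most two. Lemma 4.7(i) gives (2.1), and $u_1=e_1$.

Since $(d-1)Tq\ge1$, some $S_{jj}\ge4$ with probability at least $1-1/e$. On that event, $\widetilde u_1$ restricted to its support is a leading eigenvector of a principal submatrix of $S$, with eigenvalue at least four. It follows that $4(e_1^\top\widetilde u_1)^2\le S_{11}=2$. □

With four moments, $\widetilde u_1$ can thus fail already at $d=16T+1$, even without corruption. For the same process, Theorem 4.1 gives error $O_P(\sqrt{s\log T/T})$.

### 5.2 General Mixing Processes

Let $\tau$ be an integer dividing $T$. Draw $T/\tau$ i.i.d. vectors satisfying (2.1), and repeat each of them $\tau$ times. Every observation satisfies the same marginal moment bound, and observations at least $\tau$ apart are independent.

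Theorem 4.2, applied with $\rho=0$ and sample size $T/\tau$, gives a lower bound containing the term $(\tau\kappa k/T)^\gamma$. For $p=4$, $\varepsilon=0$, $\kappa=\tau$ and $T\ge\tau^2k$, this exceeds $\eta$ by a factor of order $\sqrt\tau$. The rate (1.3) therefore cannot follow from marginal moments and a mixing time alone. It relies on the first two bounds in (4.7): the total energy that one standardized noise vector contributes to a linear process does not grow with the memory.
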